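# On the Inner Product Representation of Elastic Distances with Application to Time Series Kernels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Recursive edit distance kernels are obtained from an elastic distance by two modifications: the minimum over alignments becomes a sum, and a regularizing term is added. We determine exactly when the second modification is enough. Equivalently, we determine when an elastic distance is an inner product, possibly an indefinite one. For Dynamic Time Warping, the Edit distance with Real Penalty and the Time Warp Edit Distance, with local cost $\|a-b\|^r$ and with or without a corridor, this happens if and only if $r=1$ and the unit ball can be approximated within $\varepsilon$ by polytopes with $\varepsilon^{-o(1)}$ facets. No regularity of the norm is assumed. Thus the $L_1$ versions of the three distances have reproducing kernel Krein spaces on the set of all time series. Their squared and multivariate Euclidean versions have none, and neither do the associated Gaussian kernels at any bandwidth. For polyhedral norms, the smallest regularizing term on bounded series of length $n$ has size $n^{\Theta(n)}$. The same geometric condition decides whether the deviation from definiteness of a sampled distance matrix tends to 100%.

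**Index Terms.** Edit distance, Dynamic Time Warping, Definiteness, Krein space, Factorization norm, Polyhedral approximation.

## 1 Introduction

Dynamic Time Warping (DTW) [2], the Edit distance with Real Penalty (ERP) [3] and the Time Warp Edit Distance (TWED) [4] compare two time series through their best alignment. Kernel machines compare data through an inner product. Marteau and Gibet [1] asked whether the two can be reconciled. They showed by counterexamples that these distances are indefinite, suggested that no kind of inner product induces them, and pointed to the minimum in the recursion as a possible cause. Their own kernels replace this minimum by a sum and add a regularizing term.

A finite counterexample only excludes a definite inner product. Every finite symmetric matrix is a Gram matrix for an indefinite one, and learning with indefinite kernels relies on such a product existing on the whole data space. It exists exactly when adding a positive definite term makes the kernel positive definite. The question left open is therefore whether the best alignment can be kept, and the kernel repaired by a regularizing term alone.

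We obtain the following results.

1. We answer this question for every local cost that is a power of a norm. The answer is the same for DTW, ERP and TWED, and it is read from the local kernel $e^{i\tau c}$ at imaginary stiffness.
2. We show that this local condition is equivalent to a geometric one: the cost must be a norm that polytopes approximate at a superpolynomial rate.
3. For polyhedral norms, we find the size of the best regularizing term as a function of the length, up to the constant in the exponent.
4. We prove a dichotomy for the index of deviation from definiteness that was measured in [1].

Section 2 reviews earlier work and Section 3 fixes the notation. Section 4 states the main results, Section 5 treats sampled data, and Section 6 concludes. The proofs are in the appendices.

## 2 Related works

Indefiniteness was established for the Levenshtein distance in [5] and studied for DTW in [6]. The counterexamples of [1] also cover ERP and TWED. Definite substitutes, built by summing over alignments, go back to Haussler's convolution kernels [7] and include the global alignment kernel [8] and the kernels of [1]. According to [9], Tanaka has recently shown that the sufficient condition of [8] is also necessary. These substitutes are not functions of the elastic distance.

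Another line of work keeps the distance. On a finite sample, one can use a pseudo-Euclidean embedding [10], or clip or flip the negative eigenvalues [11]. On the whole data space, one needs a reproducing kernel Krein space [12], [13], [14], which exists if and only if the kernel is a difference of two positive definite kernels. Schwartz [12] gave a kernel without this property, using Banach space duality. Liu et al. [15] treated translation invariant kernels. Da Costa et al. [16] treated invariant kernels on homogeneous spaces, and stressed that the hypothesis is rarely checked in applications. Elastic distances do not have the invariance that these criteria require.

Several of our tools are classical. The growth of $e^{i\tau\varphi}$ in the Fourier algebra is the subject of the Beurling–Helson theory, and its logarithmic growth for piecewise linear $\varphi$ is due to Kahane [17]. The idea of bounding this growth from below through the range of the gradient, used in Appendix B.2, appears in Lebedev's work on $C^1$ phases [18]. We also use the factorization norm and its tensor multiplicativity [19], [20], and the Euler characteristic as a valuation on convex sets [21].

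## 3 Notations and mathematical backgrounds

### 3.1 Kernels and decomposability

A real symmetric kernel is positive definite (p.d.) if all its Gram matrices are positive semidefinite.

**Definition 3.1.** A real symmetric kernel $K$ is *decomposable* if $K=K_+-K_-$ with $K_+$ and $K_-$ p.d.

In other words, $K$ becomes p.d. after the addition of a p.d. regularizing term $K_-$. This holds if and only if
$$K(x,y)=\langle\Phi(x),\Phi'(y)\rangle \tag{1}$$
for two maps into a Hilbert space. Indeed, if $\Phi_\pm$ are feature maps of $K_\pm$, take $\Phi=(\Phi_+,\Phi_-)$ and $\Phi'=(\Phi_+,-\Phi_-)$. Conversely, take $\Phi_\pm=(\Phi\pm\Phi')/2$. The maps need not be continuous, measurable or bounded.

**Definition 3.2.** For a complex function $K$ on a product of two sets, $\gamma(K)\in[0,\infty]$ is the infimum of $\sup\|\Phi\|\cdot\sup\|\Phi'\|$ over all representations (1). We write $\gamma(K;E)$ for its value on $E\times E$.

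For real symmetric $K$, the formulas above show that $\gamma(K)$ is the infimum of $\sup_x\,(K_+(x,x)+K_-(x,x))$ over all decompositions. It therefore measures the size of the best regularizing term.

### 3.2 Sequence set and elastic distances

Fix a norm $\|\cdot\|$ on $\mathbb R^d$ and an exponent $r>0$. The *local cost* is $c(z)=\|z\|^r$. The Euclidean norm is written $|\cdot|$.

Let $\mathbb U$ be the set of nonempty finite sequences in $\mathbb R^d$. Let $\mathbb U_n$ consist of those of length exactly $n$, and $\mathbb U_n(\rho)$ of those whose samples also have norm at most $\rho$.

An alignment of $A=(a_1,\dots,a_p)$ and $B=(b_1,\dots,b_q)$ is a lattice path ending at $(p,q)$, with steps $(1,0)$, $(0,1)$ and $(1,1)$. The distance $\delta(A,B)$ is the least cost of an admissible path. The table gives the cost of a step that ends at $(i,j)$.

| | Start; initial cost | Step $(1,0)$ | Step $(0,1)$ | Step $(1,1)$ |
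|---|---|---|---|---|
| DTW | $(1,1)$; $c(a_1-b_1)$ | $c(a_i-b_j)$ | $c(a_i-b_j)$ | $c(a_i-b_j)$ |
| ERP | $(0,0)$; $0$ | $c(a_i)$ | $c(b_j)$ | $c(a_i-b_j)$ |
| TWED | $(1,1)$; $c(a_1-b_1)$ | $c(a_i-a_{i-1})+\nu+\lambda$ | $c(b_j-b_{j-1})+\nu+\lambda$ | $c(a_i-b_j)+c(a_{i-1}-b_{j-1})+2\nu\lvert i-j\rvert$ |

Here $\lambda,\nu\ge0$, and the indices serve as time stamps. We set $\rho_0=(4\nu+2\lambda)^{1/r}$ for TWED, and $\rho_0=0$ for DTW and ERP.

A *corridor* assigns a nonempty set of admissible paths to each pair of lengths, symmetrically in the two series. We only require that, for equal lengths, all paths within $|i-j|\le1$ be admissible. The unconstrained distances are included.

**Definition 3.3.** A *profile* is a continuous nonconstant function $f:[0,\infty)\to\mathbb R$. For TWED we also require that $f$ not be eventually constant.

The functions $s$, $\sqrt s$, $e^{-ts}$ and $e^{-ts^2}$, with $t>0$, are profiles.

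### 3.3 Almost polyhedral norms

**Definition 3.4.** Let $F(\varepsilon)$ be the least number of linear forms $\ell_k$ such that
$$(1-\varepsilon)\|z\|\le\max_k\ell_k(z)\le\|z\|\qquad\text{for all }z.$$
The norm is *almost polyhedral* if $F(\varepsilon)=\varepsilon^{-o(1)}$ as $\varepsilon\to0$.

Polyhedral norms, such as $L_1$ and $L_\infty$, have bounded $F$.

## 4 Constructing inner products from elastic distances

### 4.1 Main result

The relevant local quantity is
$$G(\tau)=\gamma\big(e^{i\tau c(a-b)};\{\|a\|\le1\}\big).$$
On the ball of radius $\rho$, the same kernel has norm $G(\rho^r\tau)$. Hence $G$ is even, and nondecreasing on $[0,\infty)$.

**Theorem 4.1.** *Let $\delta$ be DTW, ERP or TWED, with any corridor. The following are equivalent.*

- *(i) For some profile $f$, the kernel $f(\delta)$ is decomposable on $\mathbb U$.*
- *(ii) For every locally Lipschitz $f$, the kernel $f(\delta)$ is decomposable on $\mathbb U$, with $K_\pm$ bounded on each $\mathbb U_n(\rho)$.*
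- *(iii) For every $\varepsilon>0$, $G(\tau)=O(\tau^\varepsilon)$ as $\tau\to\infty$.*
- *(iv) $r=1$ and the norm is almost polyhedral.*

*If these conditions fail, there is $n_0$, depending only on $c$, such that $f(\delta)$ is not decomposable on $\mathbb U_n$ for any profile $f$ and any $n\ge n_0$.*

The proof is in Appendix B. The implication (iv)⇒(ii) applies to any symmetric measure computed from the local costs by finitely many linear combinations, minima and maxima. It thus also covers the discrete Fréchet, Hausdorff and optimal assignment distances.

### 4.2 Classical and less classical local costs

**Corollary 4.2.** *For $c(z)=\|z\|_p^r$ with $1\le p\le\infty$, the conditions of Theorem 4.1 hold if and only if $r=1$ and either $d=1$ or $p\in\{1,\infty\}$. For $r=2$ one may take $n_0=47$.*

The value 47 is not optimized. The corollary shows that the minimum is not by itself an obstruction, and that the triangle inequality plays no role. DTW with the $L_1$ cost is not a metric and is decomposable. ERP with the Euclidean cost in the plane satisfies the triangle inequality and is not decomposable.

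Two planar examples show that the flatness of the unit sphere does not decide the question either.

- Let $\|z\|=\sum_k2^{-k}|u_k\cdot z|$, with $(u_k)$ dense in the unit circle. This norm is strictly convex. Truncating the sum gives $F(\varepsilon)=O(\log(1/\varepsilon))$, so its elastic distances are decomposable.
- Let $\|z\|=\sup_k|u_k\cdot z|$, with $u_k=(\cos\frac1k,\sin\frac1k)$. Its unit sphere is a countable union of segments. A form $\ell\le\|\cdot\|$ has $|\ell|\le1$, so $\ell(u_k)\ge1-\varepsilon$ forces $|\ell-u_k|^2\le2\varepsilon$. Hence $F(\varepsilon)$ is at least of order $\varepsilon^{-1/4}$, and its elastic distances are not decomposable.

### 4.3 Size of the regularizing term

**Theorem 4.3.** *Let $r=1$, let the norm be polyhedral, and fix $\rho>\rho_0$. Let $f$ be Lipschitz, with a continuous nonvanishing derivative on $(0,\infty)$. For TWED, assume also that $|f'(s)|\ge e^{-Cs}$ for large $s$. Then, for every corridor,*
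$$n^{(1/5-o(1))n}\ \le\ \gamma\big(f(\delta);\mathbb U_n(\rho)\big)\ \le\ n^{O(n)}.$$
*The upper bound holds for every Lipschitz $f$.*

The theorem covers $\delta$ and $e^{-t\delta}$ for all three distances, and also $e^{-t\delta^2}$ for DTW and ERP. The lower bound uses only two alignments, so narrowing the corridor does not change the order of the exponent. The upper bound rewrites a function of the minimum over all alignments as a signed sum of terms, each involving only $O(n)$ linear forms. The proof is in Appendix C.

## 5 Deviation from definiteness on sampled data

### 5.1 A dichotomy

For a distance matrix with eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$, the index used in [1] is
$$\Delta_p=1-\frac{\lambda_1}{\sum_{\lambda_j>0}\lambda_j}.$$
It vanishes for a nonzero conditionally negative definite distance matrix.

For a symmetric $N\times N$ matrix $K_N$, let $\operatorname{neg}(K_N)$ be the sum of the absolute values of its negative eigenvalues, divided by $N$. Clipping the spectrum raises the mean diagonal entry by $\operatorname{neg}(K_N)$, and flipping raises it by twice that amount.

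**Theorem 5.1.** *Let $\mu$ be a compactly supported probability measure on $\mathbb U_n$ that dominates a positive multiple of Lebesgue measure on $\mathbb U_n(\rho)$, for some $\rho>\rho_0$. Draw $A_1,A_2,\dots$ independently from $\mu$. Let $f$ be strictly monotone and locally Lipschitz, let $K_N=[f(\delta(A_i,A_j))]_{i,j\le N}$, and compute $\Delta_p$ from $[\delta(A_i,A_j)]_{i,j\le N}$. Almost surely, as $N\to\infty$:*

1. *if $r=1$ and the norm is almost polyhedral, then $\operatorname{neg}(K_N)$ stays bounded and $\limsup\Delta_p<1$;*
2. *otherwise, provided $n\ge n_0$, $\operatorname{neg}(K_N)\to\infty$ and $\Delta_p\to1$.*

### 5.2 Discussion

Flipping preserves the Frobenius norm. In the second case it therefore produces matrices whose mean diagonal entry diverges, while the mean square of the entries stays bounded.

In Table 4 of [1], $\Delta_p$ is positive for DTW on all twenty data sets and reaches 36.7%. For ERP and TWED it is always smaller, and it vanishes on eleven sets. Those experiments use an $L_1$ cost for ERP and TWED, and an $L_2$ cost for DTW, which for scalar samples we read as the squared difference. The two groups then lie on opposite sides of the dichotomy. This agreement is only qualitative, because Theorem 5.1 is asymptotic in $N$ at fixed length and does not predict the tabulated values.

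## 6 Conclusion

DTW, ERP and TWED come from an indefinite inner product exactly when their local cost is an almost polyhedral norm. This establishes the standing hypothesis of Krein space methods for the $L_1$ distances, and refutes it for squared and multivariate Euclidean costs.

It also supports the decision in [1] to modify the recursion. For those curved costs no regularizing term can repair the best-alignment kernel, and for polyhedral costs the smallest one has size $n^{\Theta(n)}$. The constant in this exponent remains open, and we do not claim that our regularizing terms can be evaluated efficiently.

## Appendix A: Properties of the factorization norm

The letters $C$ and $c_0$ denote positive constants that may change from line to line, and $\langle\tau\rangle=(1+\tau^2)^{1/2}$. The trace norm is $\|\cdot\|_*$. We use these standard facts [19], [20].

- **(F1)** $\gamma$ is a norm, and $\gamma(KL)\le\gamma(K)\gamma(L)$ for the pointwise product. It does not increase when either variable is restricted or composed with a map. For a function of one variable only, it equals the supremum norm.
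- **(F2)** $\gamma(K)$ is the supremum of $\gamma$ over finite submatrices. Hence the triangle inequality extends to series and integrals, and $\gamma(e^K)\le e^{\gamma(K)}$.
- **(F3)** For a finite matrix, $\gamma(K)=\max\|\operatorname{diag}(u)K\operatorname{diag}(v)\|_*$ over Euclidean unit vectors $u,v$. Hence $\gamma$ is multiplicative under tensor products, and $\|K\|_*\le N\gamma(K)$ for an $N\times N$ matrix.
- **(F4)** If $K$ has at most $N$ distinct rows, then $\gamma(K)\le\sqrt N\sup|K|$.

**Lemma A.1.** *Let $H$ be continuous, let $W\subset\mathbb R^k$ be a closed ball centred at $0$, and let $T$ be the operator on $L^2(W)$ with kernel $H(X-Y)$. For a smooth real $\psi$ supported in $W$, put $\omega(Z)=\int\psi(Y+Z)\psi(Y)\,dY$.*

*(a) We have $\|\widehat{\omega H}\|_{L^1}\le C_\psi\|T\|_*\le C_\psi\operatorname{vol}(W)\,\gamma(H(X-Y);W)$.*

*(b) If $T$ is trace class, or if $H(X-Y)$ has a representation (1) on $W$, then $\gamma(H(X-Y);W')<\infty$ for some ball $W'$ centred at $0$.*

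*Proof.* (a) Write a singular value expansion $H(X-Y)=\sum s_ju_j(X)v_j(Y)$. Then
$$\widehat{\omega H}(\xi)=\sum_j s_j\,\widehat{\psi u_j}(\xi)\,\widehat{\psi v_j}(-\xi),$$
and Cauchy–Schwarz and Plancherel give the first inequality. The second follows from (F3) for the step kernels obtained by sampling on a partition of $W$, and passes to the limit.

(b) If $T$ is trace class, then $\gamma((\omega H)(X-Y))<\infty$ by (a) and Fourier inversion. Take $\psi\neq0$. Near $0$, the function $1/\omega$ agrees with a smooth compactly supported function, so it also gives a kernel of finite $\gamma$. Multiply the two kernels.

In the other case, the sets $\{X:\|\Phi(X)\|+\|\Phi'(X)\|\le j\}$ cover $W$. By Baire's theorem, one of them is dense in some ball. By continuity and (F2), $\gamma\le j^2$ on that ball. Translate it to the origin. ∎

Call a bounded real function $u$ on a product set *tame* if $\gamma(e^{i\tau u})\le C_\varepsilon\langle\tau\rangle^\varepsilon$ for all $\tau\in\mathbb R$ and all $\varepsilon>0$.

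**Lemma A.2.** *Tame functions are closed under real linear combinations, minima and maxima. If $u$ is tame and $f$ is locally Lipschitz, then $\gamma(f(u))<\infty$.*

*Proof.* Linear combinations are covered by (F1). Since $u$ is bounded, we may assume that $f$ is Lipschitz with compact support. Fourier inversion and Cauchy–Schwarz then give
$$\gamma(f(u))\le C\|f\|_{H^1}\sup_\tau\langle\tau\rangle^{-1/4}\gamma(e^{i\tau u}). \tag{2}$$

It remains to show that $|u|$ is tame. Write $e^{i\tau|u|}=e^{|u|}e^{-(1-i\tau)|u|}$. The first factor has finite $\gamma$ by (2). The Fourier transform of $t\mapsto e^{-(1-i\tau)|t|}$ has modulus $2\langle\tau\rangle/(\langle\xi-\tau\rangle\langle\xi+\tau\rangle)$. For $\xi,\tau\ge0$ and $\varepsilon<1/2$,
$$\langle\xi+\tau\rangle\ge\langle\tau\rangle^{1-2\varepsilon}\langle\xi\rangle^\varepsilon\langle\xi-\tau\rangle^\varepsilon.$$
By symmetry, the second factor therefore has $\gamma$ at most
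$$C_\varepsilon\int\frac{\langle\tau\rangle\langle\xi\rangle^\varepsilon\,d\xi}{\langle\xi-\tau\rangle\langle\xi+\tau\rangle}\le C'_\varepsilon\langle\tau\rangle^{2\varepsilon}.\qquad∎$$

For $a\in[-1,1]^k$ and an integer $j\ge0$, let $a^j=2^{-j}\lfloor2^ja\rfloor$, coordinatewise.

**Lemma A.3.** *Let $p$ be a maximum of linear forms on $\mathbb R^k$ whose coefficient vectors have $\ell^1$ norm at most 1. Suppose that $\mathbb R^k$ is partitioned into $D$ cells, on each of which one form is maximal. Suppose that each cell is defined by at most $k$ linear conditions of type $=0$, $>0$ or $\ge0$. Put $L_j=D((j+5)k)^k$. Then, on $[-1,1]^k$,*
$$\gamma\big(e^{i\tau p(a^j-b^j)}\big)\le L_j,\qquad\gamma\big(p(a^{j+1}-b^{j+1})-p(a^j-b^j)\big)\le2^{-j}L_j.$$

*Proof.* Let $u$ be a real function taking at most $2^h$ values. The kernel $\mathbf 1[u(a)=u(b)]$ has $\gamma\le1$. The kernel $\mathbf 1[u(a)>u(b)]$ has $\gamma\le h$: write the ranks of the values in binary, and sum over the position of the first differing bit.

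The point $a^{j+1}$ takes at most $2^{(j+3)k}$ values, and it determines $a_s=(1-s)a^j+sa^{j+1}$. So, for fixed $s\in[0,1]$, the indicator that $a_s-b_s$ lies in a given cell has $\gamma\le((j+5)k)^k$.

On each cell, $e^{i\tau p(a^j-b^j)}$ is a product of unimodular functions of $a$ and of $b$. This gives the first bound. For the second, let $\ell_E$ be the form attached to the cell $E$. It is a subgradient of $p$ at each point of $E$, so the difference equals
$$\int_0^1\sum_E\mathbf 1[a_s-b_s\in E]\,\big(\ell_E(a^{j+1}-a^j)-\ell_E(b^{j+1}-b^j)\big)\,ds.$$
The last factor has $\gamma\le2^{-j}$. ∎

The next lemma extracts oscillations from a minimum, at a cost that is only quadratic in the frequency.

**Lemma A.4.** *Let $f$ be continuous and let $S$ be a real kernel with $|S|\le\varepsilon$. Suppose that*
$$\gamma\big(f(\sigma+\min(S+t,t'))\big)\le\gamma_0\qquad\text{for all }|t|,|t'|\le3\varepsilon.$$
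*For $g\in C_c^\infty(-1,1)$, put $I=\int f(\sigma+\varepsilon s)g'(s)\,ds$. Then*
$$|I|\,\gamma(e^{i\tau S})\le C_g\gamma_0\langle\varepsilon\tau\rangle^2.$$

*Proof.* Let $\chi$ be smooth, equal to 1 on $[-1,1]$ and supported in $[-2,2]$. Put $\zeta(u)=e^{i\tau u}\chi(u/\varepsilon)$ and $V(t,t')=\zeta(t'-t)g(t'/\varepsilon)$.

For smooth $f$, the distribution $\partial_t\partial_{t'}f(\sigma+\min(u+t,t'))$ is $f'(\sigma+t')$ times the Dirac mass at $t=t'-u$. Integration by parts gives
$$\iint f(\sigma+\min(u+t,t'))\,\partial_t\partial_{t'}V\,dt\,dt'=-I\zeta(u).$$
This identity extends to continuous $f$ by uniform approximation. Substitute $u=S$, and use (F2) together with $\|\partial_t\partial_{t'}V\|_{L^1}\le C_g\langle\varepsilon\tau\rangle^2$. ∎

## Appendix B: Proof of the main result

The implication (ii)⇒(i) follows by taking $f(s)=s$. We prove (iv)⇒(iii), (iii)⇒(iv), (iii)⇒(ii) and (i)⇒(iii).

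### B.1 From polytopes to the local kernel: (iv)⇒(iii)

Rescale the norm so that $\|z\|\le\max_i|z_i|$. By homogeneity, it suffices to work on $[-1,1]^d$. Let $p_j$ be the maximum of the forms in Definition 3.4 for $\varepsilon_j=2^{-(j+1)(d+1)}$.

The polytope $\{p_j\le1\}$ has at most $F(\varepsilon_j)$ facets, and each proper face is an intersection of at most $d$ facets. The barycentric subdivision of its boundary therefore has at most $F(\varepsilon_j)^{C_d}$ simplices. The cones over their relative interiors, together with $\{0\}$, are cells as in Lemma A.3. By (iv), the corresponding bound is $L_j=2^{o(j)}$.

By (F4), the kernels $(c-p_j)(a^j-b^j)$ and $(c-p_j)(a^{j+1}-b^{j+1})$ have $\gamma\le C2^{-j}$. With Lemma A.3, this gives
$$\gamma\big(c(a^{j+1}-b^{j+1})-c(a^j-b^j)\big)\le C2^{-j/2}.$$
Summing over $j\ge J$, we get $\gamma(c(a-b)-p_J(a^J-b^J))\le C2^{-J/2}$. Hence
$$\gamma\big(e^{i\tau c(a-b)}\big)\le L_J\exp(C\tau2^{-J/2}).$$
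The choice $J=\lceil2\log_2\tau\rceil$ proves (iii). ∎

### B.2 From the local kernel to polytopes: (iii)⇒(iv)

Let $u$ be either $c$ on $\mathbb R^d$, or its restriction $t\mapsto c(z_0+tz_1)$ to a fixed line. Let $\chi$ be a smooth even probability density supported in the Euclidean unit ball. Let $\chi_h$ be its rescaling to radius $h=\tau^{-3/4}$.

Call $v$ a *$\tau$-slope* of $u$ if, at some point $z$ with $|z|\le2$,
$$\int\chi_h(y)\,|u(z+y)-u(z)-v\cdot y|\,dy\le\frac1{4\tau}. \tag{3}$$

**Lemma B.1.** *For large $\tau$, a $\tau^{-1/4}$-separated set of $\tau$-slopes has at most $CG(C\tau)$ elements.*

*Proof.* In Lemma A.1(a), let $W$ have radius 2 and take $\psi>0$ on its interior. Then $\omega\ge c_0$ on $W$, and $E=\omega e^{i\tau u}$ satisfies $\|\widehat E\|_{L^1}\le CG(C\tau)$. If (3) holds, then
$$\Big|\int\chi_h(y)E(z+y)e^{-i\tau v\cdot y}\,dy\Big|\ge\tfrac34\omega(z)-Ch\ge c_0/2.$$
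By Fourier inversion, the left side is at most
$$C\int|\widehat E(\xi)|\,|\widehat\chi(h\tau v-h\xi)|\,d\xi.$$
The points $h\tau v$ are 1-separated and $\widehat\chi$ decays rapidly, so $\sum_v|\widehat\chi(h\tau v-h\xi)|\le C$ for all $\xi$. Sum over $v$. ∎

Suppose that $c$ is $C^2$ and not affine on some segment. Since $h^2=o(1/\tau)$, the $\tau$-slopes of this restriction contain a fixed interval for all large $\tau$. Lemma B.1 then gives
$$G(\tau)\ge c_0\tau^{1/4}. \tag{4}$$
If $r\ne1$, a radial segment has this property. So (iii) forces $r=1$.

Now take $u=c=\|\cdot\|$. For any subgradient $v$ at $z$, the left side of (3) equals $(\chi_h*c-c)(z)$, which is nonnegative. For a smooth cutoff $\psi_1\ge0$ equal to 1 on $\{|z|\le2\}$,
$$\int\psi_1\,(\chi_h*c-c)=\int c\,(\chi_h*\psi_1-\psi_1)=O(h^2).$$
Thus the points of $\{|z|\le2\}$ at which subgradients fail (3) form a set of volume $O(\tau h^2)=O(\tau^{-1/2})$. Call the other points good. Every $z$ with $|z|=1$ lies within $C\tau^{-1/(2d)}$ of a good point $z'$.

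Let $\mathcal V$ be a maximal $\tau^{-1/4}$-separated set of subgradients at good points. A subgradient $v'$ of the norm at $z'$ satisfies $v'\cdot z'=\|z'\|$, and $v'\cdot y\le\|y\|$ for all $y$. Hence
$$\|z\|-C\tau^{-1/(4d)}\le\max_{v\in\mathcal V}v\cdot z\le\|z\|\qquad\text{for }|z|=1.$$
By homogeneity and Lemma B.1, $F(C\tau^{-1/(4d)})\le CG(C\tau)=\tau^{o(1)}$. This is (iv). ∎

### B.3 From the local kernel to the elastic kernel: (iii)⇒(ii)

Partition $\mathbb U$ into sets $E_1,E_2,\dots$ according to the length and to the integer part of $\max_i\|a_i\|$.

On $E_k\times E_l$, the functions $c(a_i-b_j)$ are tame by (iii). All the other step costs are bounded functions of one series, so they are tame as well. By Lemma A.2, $\delta$ is tame on $E_k\times E_l$, and $f(\delta)$ has a finite norm $\gamma_{kl}$ there.

Put $w_k=2^k\max(1,\max_{i,j\le k}\gamma_{ij})$, and $w(A)=w_k$ for $A\in E_k$. Summing over the blocks,
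$$\gamma\Big(\frac{f(\delta(A,B))}{w(A)w(B)};\mathbb U\Big)\le\sum_{k,l}\frac{\gamma_{kl}}{w_kw_l}\le1.$$
Multiplying the two feature maps by $w$ gives (1) for $f(\delta)$, with features bounded on each $E_k$. ∎

### B.4 Two competing alignments

Fix $n\ge3$, a vector $e$ with $\|e\|=1$, and $M>\rho_0/2$. Put
$$a_i^\circ=(-1)^iMe,\qquad b_i^\circ=-a_i^\circ,\qquad\kappa=(2M)^r.$$
Then $c(a_i^\circ-b_j^\circ)$ is $\kappa$ when the offset $j-i$ is even, and 0 when it is odd.

Let $\pi_+$ be the path made of one step $(0,1)$, then diagonal steps, then one step $(1,0)$. Let $\pi_-$ be its mirror image. Both are admissible.

**Lemma B.2.** *On $(A^\circ,B^\circ)$, the paths $\pi_\pm$ have the same cost, and every other path costs at least $M^r$ more.*

*Proof.* For DTW, a path costs $\kappa$ times its number of cells of even offset. The two end cells always count. The offset changes by at most one per step, so a path with no other such cell has constant offset $1$ or $-1$ in between.

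For ERP and TWED, let the path have $k$ steps of each non-diagonal type. If $k=1$, it is one of $\pi_\pm$ unless it has a diagonal step at offset 0.

For ERP, the paths $\pi_\pm$ cost $2M^r$. The other paths with $k=1$ cost at least $\kappa$ more. If $k\ge2$ the cost is at least $4M^r$, and if $k=0$ it is $n\kappa\ge3M^r$.

For TWED, we have $\kappa>4\nu+2\lambda$. A diagonal step costs at least $2\nu$, and at least $2\nu+\kappa$ at offset 0. The total cost is thus at least $\kappa+2\nu(n-1)+2k(\kappa+\lambda)$, with equality for $\pi_\pm$. So the other paths with $k\ge1$ cost at least $\kappa$ more. For $k=0$ the excess is
$$2\kappa(n-2)-2\nu(n-1)-2\lambda\ge2\kappa-4\nu-2\lambda\ge\kappa.\qquad∎$$

By continuity and homogeneity, there is $\eta_n\in(0,1/4]$ with the following property. Put $\eta=\eta_nM$. If $A=A^\circ+x$ and $B=B^\circ+y$ with all $\|x_i\|,\|y_i\|\le2\eta$, then $\delta(A,B)=\min(q_+,q_-)$, where $q_\pm$ are the costs of $\pi_\pm$. For $r=1$ we may take $\eta_n=1/(20n)$, since a path cost contains at most $2n$ terms $c(\cdot)$.

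Put $w=1$ for DTW and ERP, and $w=2$ for TWED. Then
$$q_+=w\sum_{i=2}^{n-2}c(x_i-y_{i+1})+R_+,\qquad q_-=w\sum_{i=2}^{n-2}c(x_{i+1}-y_i)+R_-,$$
where $R_\pm$ involve only the indices $1,2,n-1,n$.

Now let $n\ge5m+22$. Starting at index 2, place the following $m+4$ blocks, and put zeros elsewhere.

| Block | $x$ | $y$ |
|---|---|---|
| $k=1,\dots,m$ | $(0,\alpha_k,0,0,0)$ | $(0,0,\beta_k,0,0)$ |
| $s=\pm1$ | $(0,0,\theta_se,0,0)$ | $(0,s\eta e,0,\eta e,0)$ |
| $s=\pm1$ | $(0,s\eta e,0,\eta e,0)$ | $(0,0,\vartheta_se,0,0)$ |

Here $\alpha_k,\beta_k\in\mathbb R^d$ and $\theta,\vartheta\in\mathbb R^2$ are small. We call $(\alpha,\theta)$ and $(\beta,\vartheta)$ the *free* coordinates of $A$ and $B$. We complete them to linear coordinate systems, and call the remaining coordinates *frozen*.

The only free coordinates of $A$ and $B$ that meet in a common term are $\alpha_k$ and $\beta_k$, in $q_+$. With $S(\alpha,\beta)=w\sum_kc(\alpha_k-\beta_k)$, we therefore have
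$$\begin{aligned}q_+&=\sigma+S(\alpha,\beta)+P_1(\theta)+Q_1(\vartheta),\\ q_-&=\sigma+u(\alpha)+v(\beta)+P_2(\theta)+Q_2(\vartheta).\end{aligned} \tag{5}$$
In these formulas $u=w\sum c(\alpha_k)$, $v=w\sum c(\beta_k)$,
$$P_1(\theta)=w\sum_s\big(|\eta-\theta_s|^r-\eta^r\big),\qquad P_2(\theta)=w\sum_s\big(|\eta-s\theta_s|^r-\eta^r\big),$$
and $(Q_1,Q_2)=(P_2,P_1)$. The level is $\sigma=C_nM^r+C'_n$, where $C_n>0$, and $C_n'=0$ for DTW and ERP.

The derivative of $P=(P_1,P_2)$ at 0 is a nonzero multiple of $\left(\begin{smallmatrix}1&1\\1&-1\end{smallmatrix}\right)$. Hence
$$X=\big(\alpha,\,P_1(\theta),\,P_2(\theta)+u(\alpha)\big),\qquad Y=\big(\beta,\,-Q_1(\vartheta),\,-Q_2(\vartheta)-v(\beta)\big)$$
are homeomorphic changes of the free coordinates onto neighbourhoods of 0. The first depends only on $A$ and the second only on $B$. In these coordinates the kernel is translation invariant:
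$$f(\delta(A,B))=H(X-Y),\qquad H(z,t,t')=f\Big(\sigma+\min\Big(w\sum_kc(z_k)+t,\ t'\Big)\Big). \tag{6}$$

**Lemma B.3.** *Suppose that $f$ is constant on no neighbourhood of $\sigma$, and that $H(X-Y)$ has finite $\gamma$ on a ball centred at $0$. Then $G(\tau)=O(\tau^{2/m})$.*

*Proof.* Take $X=(\alpha,t,t')$ and $Y=(\beta,0,0)$, with $\|\alpha_k\|,\|\beta_k\|\le\varrho$. Choosing first $\varepsilon$ and then $\varrho$ small enough, the hypotheses of Lemma A.4 hold. The assumption on $f$ provides $g$ with $I\ne0$. The kernel $e^{i\tau S}$ is an $m$-fold tensor power, so (F3) gives
$$G(w\varrho^r\tau)^m=\gamma(e^{i\tau S})\le C\langle\tau\rangle^2.\qquad∎$$

### B.5 End of the proof: (i)⇒(iii)

Suppose that (iii) fails. Choose $m$ such that $G(\tau)$ is not $O(\tau^{2/m})$, and put $n_0=5m+22$. Let $n\ge n_0$ and let $f$ be a profile.

As $M$ varies, $\sigma$ takes all positive values for DTW and ERP, and all sufficiently large values for TWED. We can thus choose $M$ so that $f$ is constant on no neighbourhood of $\sigma$.

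If $f(\delta)$ were decomposable on $\mathbb U_n$, the kernel (6) would have a representation (1). Lemmas A.1(b) and B.3 would then contradict the choice of $m$. This proves (i)⇒(iii) and the last assertion of Theorem 4.1. ∎

*Proof of Corollary 4.2.* The listed norms are polyhedral. In every other case, $c$ is smooth and not affine on some segment, so (4) applies.

For $r=2$, take $\tau=\pi k$ and the points $(j/k)e$ with $0\le j<k$. Up to unimodular row and column factors, the local kernel is the Fourier matrix of order $k$, whose trace norm is $k^{3/2}$. So $G(\pi k)\ge\sqrt k$, and $m=5$ suffices. ∎

## Appendix C: Proofs of Theorems 4.3 and 5.1

### C.1 Lower bound in Theorem 4.3

We first check the classical estimate $G(\tau)\ge c_0\log\tau$ for large $\tau$. Restrict to a line and apply Lemma A.1(a) to $H(t)=e^{i\tau|t|}$. The transform of $\omega H$ is $J(\tau-\xi)+J(\tau+\xi)$, where
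$$J(s)=\int_0^\infty\omega(t)e^{ist}\,dt=\frac{i\,\omega(0)}s+O(s^{-2}).$$
Integrating its imaginary part over $0\le\xi\le\tau-1$ gives the estimate.

Now use the construction of B.4 with
$$M=\frac\rho2,\qquad m=\Big\lfloor\frac{n-22}5\Big\rfloor,\qquad\eta=\frac M{20n},\qquad\varepsilon=\frac\eta{10},\qquad\varrho=\frac\varepsilon{4m}.$$
Since $r=1$, the maps $P$ and $Q$ are linear for $|\theta_s|,|\vartheta_s|\le\eta$. Solving these linear systems shows that all $X=(\alpha,t,t')$ and $Y=(\beta,0,0)$ with $\|\alpha_k\|,\|\beta_k\|\le\varrho$ and $|t|,|t'|\le3\varepsilon$ are attained within $\mathbb U_n(\rho)$. Moreover $|S|\le\varepsilon$.

Apply Lemma A.4 with $\gamma_0=\gamma(f(\delta);\mathbb U_n(\rho))$ and a fixed nonzero $g\ge0$. The level $\sigma$ is bounded away from 0. It is $O(1)$ for DTW and ERP, and $O(n)$ for TWED. The hypotheses on $f'$ therefore give $|I|\ge e^{-O(n)}$. Choosing $\tau$ so that $w\varrho\tau=\exp(m)$, we obtain
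$$\gamma_0\ge e^{-O(n)}\,G(\exp m)^m\ge e^{-O(n)}(c_0m)^m=n^{(1/5-o(1))n}.\qquad∎$$

### C.2 Upper bound in Theorem 4.3

*Step 1: a maximum of $l$ terms.* Let $p(z)=\max_{s\le l}z_s$. Partition $\mathbb R^l$ into $l$ cells according to the first maximal coordinate. Lemma A.3 applies with
$$L_j=l\,((j+5)l)^l\le\Lambda2^{j/16},\qquad\Lambda=(Cl)^{2l}.$$
Telescoping gives $\gamma(p(a-b)-p(a^J-b^J))\le C\Lambda2^{-J/2}$. Choose the least $J$ with $2^{J/2}\ge\Lambda\langle\tau\rangle$. As in B.1,
$$\gamma\big(e^{i\tau p(a-b)};[-1,1]^l\big)\le CL_J\le(Cl)^{3l}\langle\tau\rangle^{1/8}. \tag{7}$$

*Step 2: lattice polytopes.* Write $\|z\|=\max_s|\ell_s(z)|$ with finitely many forms. Let $\xi(A,B)\in\mathbb R^k$ list all the numbers $\ell_s(a_i)$ and $\ell_s(b_j)$, together with $\lambda$ and $\nu$. Then $k=O(n)$. For a polytope $\mathcal P$, let $h_{\mathcal P}(\xi)=\max_{v\in\mathcal P}v\cdot\xi$.

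Each of the $O(n^2)$ terms $c(\cdot)$ in the table of Section 3.2 equals $h_{\mathcal P}(\xi)$ for a lattice polytope $\mathcal P\subset[-1,1]^k$. Let $Z$ be twice the sum of all these terms. A path cost $q_\pi$ uses each term at most twice. So $Z-q_\pi$ is a nonnegative integer combination of these support functions, plus an integer linear form in $(\lambda,\nu)$.

Support functions of lattice polytopes are closed under sums and maxima. Hence
$$\delta=Z-\max_\pi(Z-q_\pi)=h_{\mathcal Q}(\xi)-h_{\mathcal P}(\xi)$$
for two lattice polytopes $\mathcal P,\mathcal Q\subset[-Cn^2,Cn^2]^k$.

*Step 3: reduction to simplices.* Triangulate $\mathcal P$ using its vertices. If $\dim\mathcal P=k'$, project it injectively onto $k'$ of the coordinates. Each maximal simplex then has volume at least $1/k'!$. Their number is thus at most $k'!\,(2Cn^2)^{k'}=n^{O(n)}$.

The polytope is the disjoint union of the relative interiors of all the simplices of the triangulation. Inclusion–exclusion over their faces gives
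$$\mathbf 1_{\mathcal P}=\sum_j\epsilon_j\mathbf 1_{\mathcal S_j},\qquad\epsilon_j=\pm1,$$
with $n^{O(n)}$ closed simplices $\mathcal S_j$.

The Euler characteristic is a linear functional on the span of the indicators of compact convex sets, equal to 1 on each nonempty one [21, §I.7]. Multiply the last identity by the indicator of $\{v:v\cdot\xi\ge t\}$ and apply this functional. We get
$$\mathbf 1[h_{\mathcal P}(\xi)\ge t]=\sum_j\epsilon_j\mathbf 1[h_{\mathcal S_j}(\xi)\ge t]\qquad\text{for all }t.$$
Comparing the jumps in $t$ on the two sides yields
$$e^{i\tau h_{\mathcal P}(\xi)}=\sum_j\epsilon_j\,e^{i\tau h_{\mathcal S_j}(\xi)}.$$

Each $h_{\mathcal S_j}(\xi)$ is a maximum of at most $k+1$ terms of the form $u(A)-u'(B)$, with $|u|,|u'|\le Cn^3$ on $\mathbb U_n(\rho)$. By (7), $\gamma(e^{i\tau h_{\mathcal P}})\le n^{O(n)}\langle\tau\rangle^{1/8}$. The same holds for $\mathcal Q$, so
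$$\gamma(e^{i\tau\delta};\mathbb U_n(\rho))\le n^{O(n)}\langle\tau\rangle^{1/4}.$$

Finally, $\delta=O(n)$ on $\mathbb U_n(\rho)$. On this range, $f$ agrees with a compactly supported function whose $H^1$ norm is polynomial in $n$. Inequality (2) completes the proof. ∎

### C.3 Proof of Theorem 5.1

Let $D_N$ be the distance matrix. Its diagonal is zero, so
$$\operatorname{neg}(K_N)=\frac12\Big(\frac{\|K_N\|_*}N-f(0)\Big),\qquad1-\Delta_p=\frac{2\lambda_1(D_N)}{\|D_N\|_*}.$$
The ratio $\lambda_1(D_N)/N$ lies between the mean entry and the largest entry of $D_N$. The mean entry tends almost surely to $\iint\delta\,d\mu\,d\mu>0$, and the entries are bounded. It therefore suffices to show that $\|K_N\|_*/N$ is bounded in case 1 and diverges in case 2, since $D_N$ corresponds to $f(s)=s$.

Case 1 follows from Theorem 4.1(ii) and (F3).

For case 2 we use a theorem of Koltchinskii and Giné [22, Theorem 3.1]. Let $K\in L^2(\mu\otimes\mu)$ be symmetric, with integral operator $T$ on $L^2(\mu)$. Then the spectrum of $K_N/N$, with the diagonal set to zero, converges almost surely to the spectrum of $T$, in the $\ell^2$ distance up to rearrangement. Our diagonal is constant. By Fatou's lemma, it is thus enough to show that $T$ is not trace class.

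Take $m$ as in B.5 and $M=\rho/2$. We first check that (6) survives when the frozen coordinates are moved slightly from their values in B.4.

The form (5) persists with the same $\sigma$ and $S$, and with $u,v,P,Q$ depending continuously on the frozen coordinates. The components of $P$ and $Q$ are constants plus sums of terms $w\|z+te\|^r$, where $t$ is a free coordinate and $z$ is close to $\pm\eta e$. By convexity, the one-sided derivatives of $t\mapsto\|z+te\|$ lie between its difference quotients with steps $-\eta/2$ and $\eta/2$. For small $t$, both quotients are close to $1$ if $z$ is close to $\eta e$, and close to $-1$ if $z$ is close to $-\eta e$.

Thus, on a fixed small ball, $P$ and $Q$ differ from fixed invertible linear maps by maps with small Lipschitz constant and arbitrarily small value at 0. By the Lipschitz inverse function theorem, they are bi-Lipschitz onto neighbourhoods of 0. The shears by $u$ and $v$ preserve volume. So $X$ and $Y$ still cover a ball around 0, they distort Lebesgue measure by bounded factors, and (6) holds.

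Suppose now that $T$ is trace class. Its spectral expansion gives (1) almost everywhere, with $\Phi,\Phi'\in L^2(\mu;\ell^2)$. The same is then true for Lebesgue measure on $\mathbb U_n(\rho)$. By Fubini's theorem, for almost every value of the frozen coordinates, (1) holds almost everywhere in the free coordinates with square integrable features.

Choose such a value close to that of B.4. On a ball around 0, the operator with kernel $H(X-Y)$ is then a product of two Hilbert–Schmidt operators, so it is trace class. Since $f$ is strictly monotone, Lemmas A.1(b) and B.3 give $G(\tau)=O(\tau^{2/m})$. This contradicts the choice of $m$. ∎
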